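# Extreme and Worst-Case Confounders in Multivariate Sensitivity Analysis for Observational Studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a pair-matched study with one outcome, the worst-case $p$-value is attained by making the unmeasured confounder as imbalanced as possible in every pair. For $K$ outcomes under confounding heterogeneity, this extreme confounder is known to be least favorable only asymptotically. We show that it need not be least favorable in finite samples, and we determine how large the error can be and when it vanishes. Let $\Lambda$ bound the odds of treatment within a pair. For any nonnegative combination of signed-score statistics, the worst-case $p$-value is at most $1+1/\Lambda$ times the $p$-value at the extreme confounder. For a maximum over outcomes, the factor is $1+(K-1)/\Lambda$. Both factors are sharp and hold at every sample size. We then give necessary and sufficient conditions for the extreme confounder to be least favorable for all increasing statistics. With a common confounder, the condition is a single inequality, which always holds when $\Lambda\ge 2^K-1$. With outcome-specific confounders, it is more restrictive. The proof uses a new criterion for stochastic domination between mixtures of product measures.

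## 1 Introduction

A sensitivity analysis reports the largest $p$-value that unmeasured confounding of a given strength could produce (Rosenbaum, 1987). For matched pairs with one outcome, this maximum has an exact solution at every sample size. The same is true when separate parameters describe the confounder's associations with treatment and outcome (Gastwirth et al., 1998; Rosenbaum and Silber, 2009). One makes the confounder as imbalanced as possible in each pair and computes a single null distribution. We call this configuration the *extreme confounder*.

With several outcomes, evidence is commonly combined by the minimax, Scheffé projection, or chi-bar methods (Fogarty and Small, 2016; Rosenbaum, 2016; Cohen et al., 2020). Frazier, Heng and Zhou (2026), hereafter FHZ, extend these methods to models with *confounding heterogeneity*. In their Type-II framework, one confounder affects the outcomes with different strengths. In their Type-I framework, each outcome has its own confounder. FHZ prove asymptotic validity. Using the separable approximation of Gastwirth et al. (2000), they also show, under regularity conditions, that the extreme confounder gives the worst-case $p$-value of a nonnegative linear combination up to an additive error tending to zero. Their formulas for design sensitivity and efficiency are derived from this approximation.

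The exact theory for one outcome thus has no multivariate counterpart in these frameworks: *when is the extreme confounder the worst case, and how far from the worst case can it be?* The difficulty is that a stronger confounder has two effects. It makes each treated-minus-control difference more likely to be positive, and it makes the differences more likely to agree in sign. The second effect can make it more likely that all of them are negative. This paper gives three answers.

First, for every nonnegative linear combination of signed-score statistics, multiplying the $p$-value at the extreme confounder by $1+1/\Lambda$ makes it valid in finite samples. No condition on the scores is needed, and no smaller function of $\Lambda$ works.

Second, for a maximum over outcomes, a valid $p$-value is a weighted average of the joint $p$-value at the extreme confounder and the Bonferroni $p$-value. The smallest weight on Bonferroni that always works is $1/\Lambda$.

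Third, we characterize the sensitivity parameters at which the extreme confounder is least favorable for every increasing statistic. Inside this region, we obtain an exact chi-bar test. Outside it, some tests calibrated at the extreme confounder have size tending to one. The region differs between the Type-I and Type-II frameworks, although FHZ's design sensitivities and Bahadur–Rosenbaum slopes agree for the two at a common $\Lambda$.

Exact worst-case analyses beyond matched pairs include Rosenbaum and Krieger (1990) and Chiu and Kang (2025), which treat one outcome and model treatment assignment alone. Our first result adapts the classical proof of Kahane's contraction principle (Kahane, 1985; Kwapień and Woyczyński, 1992). The closest antecedents of our domination criterion are Misra et al. (2003), Liggett and Steif (2006), and Yu (2009), discussed in Section 4.1.

Section 2 fixes notation. Section 3 gives the sharp bounds, and Section 4 characterizes exactness. Section 5 revisits the application in FHZ, and Section 6 concludes. All proofs are in the supplementary materials.

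## 2 Notation and Background

### 2.1 Matched Pairs Under Confounding Heterogeneity

There are $I$ pairs and $K$ outcomes, indexed by $[K]=\{1,\dots,K\}$. In pair $i$, let $V_i\in\{-1,1\}$ be the difference between the treatment indicators of the two units, and let $Y_{ik}$ be the difference between their $k$th outcomes. Put $B_{ik}=\operatorname{sign}(Y_{ik})$ and $S_{ik}=V_iB_{ik}$, so that $S_{ik}$ is the sign of the treated-minus-control difference.

Throughout, Fisher's sharp null holds for all outcomes, and we condition on the confounders and the magnitudes $|Y_{ik}|$. The outcome-specific statistics are $T_k=\sum_i q_{ik}S_{ik}$, where the scores $q_{ik}\ge0$ are functions of the magnitudes. If $Y_{ik}=0$, then $q_{ik}=0$, and we let $B_{ik}$ be an auxiliary sign that the statistics ignore.

Let $w_{ik}=u_{i1k}-u_{i2k}\in[-1,1]$ be the within-pair difference in the $k$th unmeasured confounder. The sensitivity parameters $\Lambda_k=e^{\lambda_k}$ and $\Delta_k=e^{\delta_k}$ lie in $[1,\infty)$. Under the models of FHZ and the independence assumptions in their Appendix A.1, the signs $V_i$ and $B_{ik}$ are mutually independent, with
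$$
\frac{P(V_i=1)}{P(V_i=-1)}=\exp\Big(\sum_{k}\lambda_kw_{ik}\Big),\qquad
\frac{P(B_{ik}=1)}{P(B_{ik}=-1)}=\exp(\delta_kw_{ik}). \tag{1}
$$

- The **Type-I framework** allows any $w_i=(w_{i1},\dots,w_{iK})\in[-1,1]^K$.
- The **Type-II framework** requires $w_{i1}=\dots=w_{iK}$, so the $\Lambda_k$ enter only through their product.
- The **amplification framework** is the Type-II framework with $\Delta_1=\dots=\Delta_K$.

In all three, write
$$
\Lambda=\prod_k\Lambda_k,\qquad \pi=\frac{\Lambda}{1+\Lambda},\qquad \beta_k=\frac{\Delta_k-1}{\Delta_k+1}.
$$
Then
$$
1-\pi\le P(V_i=1)\le\pi,\qquad |E(B_{ik})|\le\beta_k. \tag{2}
$$

### 2.2 The Extreme Confounder and the Worst-Case $p$-Value

Let $\mu_w$ be the law of $(S_{i1},\dots,S_{iK})$ when $w_i=w$, and let $P_{\mathbf w}=\bigotimes_i\mu_{w_i}$. The extreme confounder has $w_i=\mathbf 1=(1,\dots,1)$ for every $i$. Write $\bar\mu=\mu_{\mathbf 1}$ and $\bar P=\bar\mu^{\otimes I}$. For a statistic $H$, define
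$$
\bar p_H(t)=\bar P(H\ge t),\qquad p^*_H(t)=\max_{\mathbf w}P_{\mathbf w}(H\ge t),
$$
where the maximum is over the configurations that the framework allows. Clearly $\bar p_H\le p_H^*$. Any function $p\ge p_H^*$ gives a valid $p$-value, in the sense that $P_{\mathbf w}\{p(H)\le\alpha\}\le\alpha$ for all $\mathbf w$ and $\alpha$.

Computing $\bar p_H$ requires only convolution or simulation under one known law, whereas $p_H^*$ is defined by a nonconvex optimization over all pairs. We call $H$ *increasing* if it is nondecreasing in each $S_{ik}$.

## 3 Sharp Finite-Sample Bounds Under Confounding Heterogeneity

### 3.1 Linear Combinations of Outcome-Specific Statistics

A nonnegative combination $\sum_k\kappa_kT_k$ has the form
$$
T=\sum_{i,k}\phi_{ik}S_{ik},\qquad \phi_{ik}\ge0. \tag{3}
$$
Under $\bar P$, the variable $T/I$ is the bounding variable of FHZ.

**Theorem 1 (Linear Combinations).**

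*(i) In each framework, for all $I$, $K$, weights $\phi_{ik}\ge0$, and $t\in\mathbb R$,*
$$
\bar p_T(t)\le p^*_T(t)\le\Big(1+\frac1\Lambda\Big)\bar p_T(t).
$$

*(ii) Fix $I$, $K\ge2$, and the $\Lambda_k$. Let all $\phi_{ik}=1$ and $t=IK-2(K-1)$, and let $\Delta_1=\dots=\Delta_K\to\infty$. Then $\bar p_T(t)\to\pi^I$. In the Type-I framework, $p_T^*(t)/\bar p_T(t)\to1+1/\Lambda$. In the amplification framework, the lower limit of this ratio is at least $(1-2^{-K})(1+1/\Lambda)$.*

*Hence no smaller factor depending only on $\Lambda$ is valid in any of the three frameworks.*

For example, take the amplification framework with $\Lambda=2$, four outcomes, and eight pairs, and suppose that three of the 32 signs are negative. As $\Delta\to\infty$, the $p$-value at the extreme confounder tends to $0.039$. Removing the confounding from one pair *raises* this limit to $0.055$. The bound in Theorem 1 tends to $0.059$.

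Theorem 1 also bears on efficiency. Theorem 5 of FHZ gives the exponential decay rate of $\bar p_T$, and an additive approximation does not transfer that rate to $p_T^*$. Part (i) gives $0\le\log p_T^*-\log\bar p_T\le\log2$ at every attainable $t$. Their Bahadur–Rosenbaum slopes are therefore those of the exact worst-case $p$-value.

### 3.2 The Maximum over Outcomes

The minimax method is based on the largest outcome-specific deviate. More generally, let $H=\max_kH_k$, where $H_k$ is any increasing function of $(S_{1k},\dots,S_{Ik})$.

**Theorem 2 (Maximum over Outcomes).** *In each framework, for all $I$ and $t$,*
$$
p_H^*(t)\;\le\;\Big(1-\frac1\Lambda\Big)\bar p_H(t)+\frac1\Lambda\sum_{k=1}^K\bar P(H_k\ge t)\;\le\;\Big(1+\frac{K-1}{\Lambda}\Big)\bar p_H(t). \tag{4}
$$
*For every $\Lambda\ge1$, $K\ge2$, and $I\ge K-1$, there is a sequence of Type-I models along which all three expressions have the same positive limit. In particular, the weight $1/\Lambda$ cannot be reduced.*

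The sum in (4) is the Bonferroni $p$-value, which is at least $\bar p_H(t)$. The middle expression is therefore a finite-sample valid $p$-value that never exceeds the Bonferroni $p$-value. It removes a fraction $1-1/\Lambda$ of the gap between Bonferroni and joint calibration.

The upper bounds in Theorems 1 and 2 use only independence and (2). They remain valid if the logistic form (1) fails, or if the sensitivity parameters are only upper bounds on the true associations.

## 4 Exactness of the Extreme Confounder

### 4.1 Stochastic Domination Between Mixtures of Product Measures

For laws on $\{-1,1\}^K$, write $\mu'\preceq\mu$ if $\mu'(f)\le\mu(f)$ for every increasing $f$, where $\mu(f)$ denotes expectation. Let $\nu_p$ be the product law with $\nu_p(s_k=1)=p_k$. For $A\subseteq[K]$, let
$$
N_A=\{s:s_k=-1\text{ for all }k\in A\}.
$$

**Theorem 3 (Domination Criterion).** *Let $0<l_k\le h_k<1$ for each $k$. Let $\mu$ be a mixture of $\nu_l$ and $\nu_h$, and let $\mu'$ be any mixture of laws $\nu_p$ with $l\le p\le h$ coordinatewise. Then*
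$$
\mu'\preceq\mu\quad\Longleftrightarrow\quad\mu(N_A)\le\mu'(N_A)\ \text{ for every }A\subseteq[K].
$$

Misra et al. (2003) and Yu (2009) show that a binomial mixture dominates a binomial law exactly when it puts no more mass at zero. Liggett and Steif (2006, Theorem 1.3) prove the corresponding statement for an exchangeable FKG law and an i.i.d. law. In Theorem 3, neither law need be exchangeable, and both may be mixtures. We need both extensions, because heterogeneity destroys exchangeability and each $\mu_w$ is itself a mixture.

### 4.2 The Exactness Boundary

For $D\subseteq[K]$, write $\lambda(D)=\sum_{k\in D}\lambda_k$ and $\delta(D)=\sum_{k\in D}\delta_k$. In the Type-II and amplification frameworks, the *exactness condition* is
$$
\Lambda+\prod_{k=1}^K\Delta_k\;\le\;(\Lambda+1)\prod_{k=1}^K\frac{1+\Delta_k}{2}. \tag{5}
$$
In the Type-I framework, it is
$$
\tanh\frac{\delta(D)-\lambda(D)}2\,\tanh\frac{\delta(D^c)-\lambda(D^c)}2\;\le\;\tanh\frac{\lambda(D)}2\,\tanh\frac{\lambda(D^c)}2\quad\text{for all }D\subseteq[K]. \tag{6}
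$$
Condition (5) says that the extreme confounder gives probability at most $2^{-K}$ to a pair having all signs negative. Both conditions hold when $K=1$.

**Theorem 4 (Exactness Boundary).** *Fix a framework and its sensitivity parameters.*

*(i) If the exactness condition holds, then $p_H^*=\bar p_H$ for every $I$ and every increasing $H$.*

*(ii) If it fails, then for every $I$ there are positive weights in (3) and an attainable $t$ with $p_T^*(t)>\bar p_T(t)$ and $\bar p_T(t)\le\pi^{I-1}$.*

*(iii) If it fails, let $H$ count the pairs with at least one positive sign. For every $\alpha\in(0,1)$, the test that rejects when $\bar p_H(H)\le\alpha$ has size tending to one as $I\to\infty$.*

Parts (ii) and (iii) refer to data without zero differences. Over the class of all increasing statistics, the theorem gives a dichotomy: either no correction is needed, or no constant factor suffices.

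**Corollary 1 (Simple Thresholds).**

*(i) Condition (5) holds for all $\Delta_1,\dots,\Delta_K$ if and only if $\Lambda\ge2^K-1$.*

*(ii) Condition (6) holds if $\Lambda_k^2\ge\Delta_k$ for every $k$. If $K\ge2$, the $\Lambda_k$ are equal, and every $\Delta_k=\Delta$, then (6) holds if and only if $\Lambda\ge\Delta^{K/2}$.*

*(iii) Suppose (5) fails, and let $\Lambda^\dagger>\Lambda$ give equality in (5). In the Type-II framework at $\Lambda$, computing $\bar p_H$ with $\Lambda^\dagger$ in place of $\Lambda$ gives a valid $p$-value for every increasing $H$. No smaller replacement does so.*

With two outcomes and a common confounder, $\Lambda\ge3$ guarantees exactness however strongly the confounder affects the outcomes. With two separate confounders of equal strength, the requirement is $\Lambda\ge\Delta$.

Theorem 4 also gives an exact chi-bar test. Let $\bar m$ and $\bar\Sigma$ be the mean and covariance of $\mathbf T=(T_1,\dots,T_K)^\top$ under $\bar P$, with $\bar\Sigma$ positive definite. They depend on the data only through the magnitudes, so
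$$
H=\sup_{\kappa\in\mathbb R_+^K\setminus\{0\}}\frac{\kappa^\top(\mathbf T-\bar m)}{\sqrt{\kappa^\top\bar\Sigma\kappa}} \tag{7}
$$
is increasing. Under the exactness condition, $\bar p_H(H)$ is its worst-case $p$-value. No optimization over confounders or correlation matrices is required.

## 5 Application: Smoking and Periodontal Disease

FHZ study two periodontal outcomes in 441 pairs of smokers and nonsmokers. Their Table 3 reports nine configurations $(\Lambda,\Delta_1,\Delta_2)$. We check the exactness conditions at these values, without reanalyzing the data.

Eight configurations have $\Lambda\ge3$. The ninth is $(2.95,5.11,24.49)$, at which (5) requires only $\Lambda\ge2.273$. With a common confounder, the test based on (7) is therefore exact at all nine, reading infinite entries as arbitrarily large finite values.

The conclusion changes if there are two confounders with $\Lambda_1=\Lambda_2=\sqrt\Lambda$. Table 1 shows the three configurations with $\Delta_1=\Delta_2=\Delta$.

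| $\Lambda$ | $\Delta$ | Exact under Type-II | Exact under Type-I | Factor in Theorems 1 and 2 |
|---|---|---|---|---|
| 9.77 | 3.26 | Yes | Yes | Not needed |
| 4.83 | 4.83 | Yes | Yes | Not needed |
| 3.26 | 9.77 | Yes | No | 1.31 |

*Table 1: Exactness at the amplification sensitivity values reported by FHZ.*

In the last row, a pair has at least one positive sign with probability $0.80$ under the extreme confounder. The probability is $0.92$ when the two confounders are imbalanced in opposite directions.

## 6 Conclusion and Discussion

With several outcomes, the most imbalanced confounder need not be the least favorable. For linear combinations and maxima, the resulting error has a sharp bound that does not depend on the sample size, the scores, or the outcome-related parameters. The error vanishes for all increasing statistics precisely under (5) or (6).

The examples showing sharpness use large $\Delta_k$ and extreme tails, so the factors can be conservative for a particular data set. The results inherit FHZ's assumption that the outcomes are independent given the confounders. They do not cover the combinations of mixed sign used in Scheffé projections. We also leave open the smallest correction for the particular statistic (7) when the exactness condition fails.

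# Supplementary Materials

## A Supplementary Lemmas

### A.1 A Contraction Inequality for Biased Signs

At $\pi=1/2$, the next lemma is a one-sided form of Kahane's contraction principle. We follow the usual proof by summation by parts and a first-passage argument, with the inequality of Moore and Shannon (1956) in place of symmetry.

**Lemma S1 (Contraction).** *Let $\varepsilon_1,\dots,\varepsilon_n$ be independent signs with $P(\varepsilon_i=1)=\pi\in[1/2,1)$. If $0\le c_i\le r_i$, then for every $t\in\mathbb R$,*
$$
P\Big(\sum_ic_i\varepsilon_i\ge t\Big)\le\frac1\pi P\Big(\sum_ir_i\varepsilon_i\ge t\Big).
$$

*Proof.* Discard the indices with $r_i=0$. We first show that
$$
P\Big(\sum_{i\in Q}r_i\varepsilon_i\ge0\Big)\ge\pi\quad\text{for every index set }Q. \tag{8}
$$
This is trivial for empty $Q$. Otherwise, let $g(p)\in(0,1)$ be the probability in (8) when $P(\varepsilon_i=1)=p\in(0,1)$. By symmetry, $g(1/2)\ge1/2$.

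By Russo's formula, $g'(p)$ is the sum over $i$ of the probability that changing $\varepsilon_i$ changes the indicator of the event. The Efron–Stein inequality bounds the variance of that indicator by $p(1-p)$ times the same sum. Thus $g(1-g)\le p(1-p)g'$, which is the Moore–Shannon inequality. It says that $\operatorname{logit}g(p)-\operatorname{logit}p$ is nondecreasing, and (8) follows.

Now order the indices so that $\theta_i=c_i/r_i$ is nonincreasing. Put $\theta_0=1$, $\theta_{n+1}=0$, and $M_j=\sum_{i\le j}r_i\varepsilon_i$, with $M_0=0$. Then
$$
\sum_ic_i\varepsilon_i=\sum_{j=0}^n(\theta_j-\theta_{j+1})M_j\le\max_{0\le j\le n}M_j,
$$
because the coefficients are nonnegative and sum to one. Let $\tau$ be the first $j\ge0$ with $M_j\ge t$, and let $\tau=\infty$ if there is none. By independence and (8),
$$
P(M_n\ge t)\ge\sum_{j=0}^nP(\tau=j)P(M_n-M_j\ge0)\ge\pi P(\tau\le n)\ge\pi P\Big(\sum_ic_i\varepsilon_i\ge t\Big).\qquad\square
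$$

### A.2 Minimizing the Probability of Negative Signs

Put $\ell_k=\lambda_k/2$, $d_k=\delta_k/2$, and $L=\sum_k\ell_kw_k$. In a pair with confounder difference $w$, the signs $V$ and $B_k$ have means $a=\tanh L$ and $b_k=\tanh(d_kw_k)$. Conditioning on $V$ gives
$$
\mu_w=\frac{1+a}2\,\nu_{(\mathbf 1+b)/2}+\frac{1-a}2\,\nu_{(\mathbf 1-b)/2}. \tag{9}
$$
Define $G_A(w)=\log\{2^{|A|}\mu_w(N_A)\}$. Since $1\pm\tanh x=e^{\pm x}/\cosh x$,
$$
G_A(w)=\log\cosh z-\log\cosh L-\sum_{k\in A}\log\cosh(d_kw_k),\qquad z=\sum_{k\in A}d_kw_k-L. \tag{10}
$$

**Lemma S2 (Common Confounder).** *For every $A$ and $s\in[-1,1]$, $G_A(s\mathbf 1)\ge\min\{0,G_A(\mathbf 1)\}$.*

*Proof.* The function $g(s)=G_A(s\mathbf 1)$ is even, with $g(0)=0$. It has the form
$$
g(s)=\log\cosh(sx)-\sum_j\log\cosh(sy_j),\qquad x,y_j\ge0.
$$
If $x\le y_j$ for some $j$, then $g'\le0$ on $[0,1]$. Otherwise, for $s>0$,
$$
g'(s)=x\tanh(sx)\Big\{1-\sum_j\frac{y_j\tanh(sy_j)}{x\tanh(sx)}\Big\}.
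$$
For $0<y<x$, the logarithmic derivative of $\tanh(sy)/\tanh(sx)$ in $s$ is $2y/\sinh(2sy)-2x/\sinh(2sx)$. This is positive because $v/\sinh v$ decreases on $(0,\infty)$. The expression in braces is therefore nonincreasing, so $g'$ can change sign only from positive to negative. In both cases, the minimum of $g$ on $[0,1]$ is attained at an endpoint. $\square$

**Lemma S3 (Outcome-Specific Confounders).** *For every $A$, the minimum of $G_A$ over $[-1,1]^K$ is attained in $\{-1,1\}^K$.*

*Proof.* Fix all coordinates except $w_k$. Let $\ell=\ell_k$, and let $d=d_k$ if $k\in A$ and $d=0$ otherwise.

If $\ell d=0$, then by (9), $\mu_w(N_A)$ depends on $w_k$ through at most one of $a$ and $b_k$, and does so affinely. It is thus monotone in $w_k$.

If $\ell d>0$, put $x=\tanh z$, $y=\tanh L$, and $v=\tanh(dw_k)$. Differentiating (10) in $w_k$ gives
$$
G_A'=(d-\ell)x-\ell y-dv,\qquad G_A''=(d-\ell)^2(1-x^2)-\ell^2(1-y^2)-d^2(1-v^2).
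$$
At a critical point, $(d-\ell)x=\ell y+dv$, and hence $G_A''=-2\ell d(1+yv)<0$. There is no interior minimum.

In either case, $w_k$ can be moved to an endpoint without increasing $G_A$. Apply this to each coordinate in turn. $\square$

## B Proofs of Main Theoretical Results

### B.1 Theorem 1

*(i)* Fix $\mathbf w$. We separate each outcome sign into a confounded part and a noise part, as in the random-cluster coupling for the Ising model (Edwards and Sokal, 1988). Take the following variables, independent of one another and of the $V_i$:

- $O_{ik}\in\{0,1\}$ with mean $\beta_k$;
- a uniform sign $\xi'_{ik}$;
- a sign $\eta_{ik}$ with mean $E(B_{ik})/\beta_k$, which exists by (2). If $\beta_k=0$, set $\eta_{ik}=1$.

We may then realize $B_{ik}=O_{ik}\eta_{ik}+(1-O_{ik})\xi'_{ik}$. The signs $\xi_{ik}=V_i\xi'_{ik}$ are independent and uniform, and they are independent of $(V,O,\eta)$. We have
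$$
T=W+\sum_ic_iV_i,\qquad W=\sum_{i,k}\phi_{ik}(1-O_{ik})\xi_{ik},\qquad c_i=\sum_k\phi_{ik}O_{ik}\eta_{ik}.
$$
Put $r_i=\sum_k\phi_{ik}O_{ik}$, so that $|c_i|\le r_i$. The joint law of $(W,r_1,\dots,r_I)$ does not depend on $\mathbf w$. At the extreme confounder, every $\eta_{ik}=1$. Thus, under $\bar P$, $T$ has the law of $W+\sum_ir_i\varepsilon_i$, with signs $\varepsilon_i$ as in Lemma S1, independent of everything else.

Condition on $(O,\xi,\eta)$. By (2), $c_iV_i$ is stochastically no larger than $|c_i|\varepsilon_i$. Independence and Lemma S1 give, conditionally,
$$
P\Big(\sum_ic_iV_i\ge t-W\Big)\le P\Big(\sum_i|c_i|\varepsilon_i\ge t-W\Big)\le\frac1\pi P\Big(\sum_ir_i\varepsilon_i\ge t-W\Big).
$$
Taking expectations yields $P_{\mathbf w}(T\ge t)\le\bar p_T(t)/\pi$, and $1/\pi=1+1/\Lambda$.

*(ii)* The event $\{T\ge t\}$ says that at most $K-1$ signs are negative. In the limit, a pair with $w_i=\mathbf 1$ has all $K$ signs equal to $V_i$. Hence, if $w_2=\dots=w_I=\mathbf 1$,
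$$
P_{\mathbf w}(T\ge t)\to\pi^{I-1}\{1-\lim\mu_{w_1}(N_{[K]})\}.
$$
The factor in braces is $\pi$ for $w_1=\mathbf 1$ and $1-2^{-K}$ for $w_1=0$. For the Type-I choice $w_1=(1,-1,\dots,-1)$, it is $1$, because the first two signs disagree in the limit. Together with (i), this proves the stated limits. Taking $K$ large gives sharpness in the amplification and Type-II frameworks. $\square$

### B.2 Theorem 2

Let $R=\sum_k1\{H_k\ge t\}$. Define $\psi(0)=0$ and $\psi(r)=1+(r-1)/\Lambda$ for integers $r\ge1$. Then $1\{H\ge t\}\le\psi(R)$, and the middle expression in (4) is the expectation of $\psi(R)$ under $\bar P$. For the first inequality, it suffices to show that the extreme confounder maximizes $E\psi(R)$.

Fix a pair $i$ and the signs of all other pairs. Each event $\{H_k\ge t\}$ is then certain, impossible, or equal to $\{S_{ik}=1\}$. Let $D$ be the set of $k$ of the last kind. Let $G(b)$ be the expectation of $\psi(R)$ when the signs of pair $i$ are independent with means $b_k$. The increments of $\psi$ lie in $[1/\Lambda,1]$. Therefore the partial derivatives $G_k=\partial G/\partial b_k$ satisfy, throughout $[-1,1]^K$,
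$$
G_k=0\quad(k\notin D),\qquad \frac1{2\Lambda}\le G_k\le\frac12\quad(k\in D).
$$

Put $F(b)=\pi G(b)+(1-\pi)G(-b)$. This function does not depend on $b_k$ for $k\notin D$. For $k\in D$,
$$
\frac{\partial F}{\partial b_k}=\pi G_k(b)-(1-\pi)G_k(-b)\ge\frac12\Big\{\frac\pi\Lambda-(1-\pi)\Big\}=0.
$$
By (2) and (9), the conditional expectation of $\psi(R)$ under $\mu_{w_i}$ is
$$
\frac{1+a}2G(b)+\frac{1-a}2G(-b)\le\max\{F(b),F(-b)\}\le F(\beta).
$$
The right side is the conditional expectation under $\bar\mu$. Replacing $\mu_{w_i}$ by $\bar\mu$ one pair at a time proves the first inequality in (4). The second follows from $\bar P(H_k\ge t)\le\bar p_H(t)$.

For sharpness, take $\Lambda_1=\Lambda$ and $\Lambda_2=\dots=\Lambda_K=1$, and let all $\Delta_k\to\infty$. Let $H_k=\sum_iS_{ik}$ and $t=I$. Both $\bar p_H(t)$ and each $\bar P(H_k\ge t)$ tend to $\pi^I$.

Now set $w_{k-1,k}=-1$ for $k=2,\dots,K$, and set all other entries to $1$. Every $V_i$ is still positive with probability $\pi$, and in the limit $S_{ik}=V_iw_{ik}$. Then $H_1=I$ exactly when all $V_i$ are positive. For $k\ge2$, $H_k=I$ exactly when $V_{k-1}$ alone is negative. These events are disjoint, with total probability
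$$
\pi^I+(K-1)\pi^{I-1}(1-\pi)=\Big(1+\frac{K-1}\Lambda\Big)\pi^I.
$$
This is also the limit of both upper bounds in (4). $\square$

### B.3 Theorem 3

Necessity holds because $N_A$ is a decreasing event. For sufficiency, fix an increasing $f$. We construct sets $A_1\subset\dots\subset A_K$, a constant $C$, and coefficients $c_m\ge0$ such that
$$
\nu_p(f)\le C-\sum_{m=1}^Kc_m\nu_p(N_{A_m})\quad\text{for all }l\le p\le h,\quad\text{with equality at }p=l\text{ and }p=h. \tag{11}
$$
Averaging (11) over the two mixing laws then gives the theorem:
$$
\mu'(f)\le C-\sum_mc_m\mu'(N_{A_m})\le C-\sum_mc_m\mu(N_{A_m})=\mu(f).
$$

*Step 1: Ordering the coordinates.* Let $\partial_jf(s)\ge0$ be the change in $f$ when $s_j$ moves from $-1$ to $1$. For $j\notin A$, define
$$
\rho_A(s)=\prod_{k\in A:\,s_k=1}\frac{l_k(1-h_k)}{h_k(1-l_k)},\qquad J(A,j)=(1-h_j)\,\nu_h(\rho_A\,\partial_jf).
$$
Each factor of $\rho_A$ lies in $(0,1]$. Hence $J(A,j)$ is nonnegative and does not increase when $A$ is enlarged.

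Starting from $A_0=\emptyset$, choose $j_m\notin A_{m-1}$ to maximize $J(A_{m-1},j)$. Call the maximum $J_m$, and put $A_m=A_{m-1}\cup\{j_m\}$. For $m<K$,
$$
J_{m+1}=J(A_m,j_{m+1})\le J(A_{m-1},j_{m+1})\le J_m.
$$
Set $J_{K+1}=0$. The sets $A_m$ and the numbers $J_m$ do not depend on $p$.

*Step 2: Changing one coordinate at a time.* Fix $l\le p\le h$ and put
$$
r_p(A)=\frac{\nu_p(N_A)}{\nu_h(N_A)}=\prod_{k\in A}\frac{1-p_k}{1-h_k}.
$$
Let $\nu^{(m)}$ be the product law with parameters $p_k$ on $A_m$ and $h_k$ elsewhere. Since $p_k\ge l_k$,
$$
\frac{\nu^{(m)}(s)}{\nu_h(s)}=r_p(A_m)\prod_{k\in A_m:\,s_k=1}\frac{p_k(1-h_k)}{h_k(1-p_k)}\ge r_p(A_m)\,\rho_{A_m}(s).
$$
Writing $j=j_m$, it follows that
$$
\begin{aligned}
\nu^{(m-1)}(f)-\nu^{(m)}(f)&=(h_j-p_j)\,\nu^{(m-1)}(\partial_jf)\\
&\ge\frac{h_j-p_j}{1-h_j}\,r_p(A_{m-1})\,J_m\\
&=\{r_p(A_m)-r_p(A_{m-1})\}J_m.
\end{aligned}
$$
Equality holds at $p=l$, where the density bound is an identity. It also holds at $p=h$, where both sides vanish.

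*Step 3: Summation by parts.* Summing over $m$ and using $r_p(\emptyset)=1$ gives
$$
\nu_h(f)-\nu_p(f)\ge-J_1+\sum_{m=1}^K(J_m-J_{m+1})\,r_p(A_m),
$$
with equality at $p=l$ and $p=h$. This is (11), with $C=\nu_h(f)+J_1$ and $c_m=(J_m-J_{m+1})/\nu_h(N_{A_m})\ge0$. $\square$

### B.4 Theorem 4

We establish two claims in each framework.

- **(A)** If the exactness condition holds, then $G_A(w)\ge G_A(\mathbf 1)$ for every $A$ and every allowed $w$.
- **(B)** If it fails, then $\mu_{w^\circ}(N_{[K]})<\bar\mu(N_{[K]})$ for some allowed $w^\circ$.

*Type-II framework.* Write $M(A)=e^{G_A(\mathbf 1)}=x(A)+y(A)$, where
$$
x(A)=\pi\prod_{k\in A}(1-\beta_k),\qquad y(A)=(1-\pi)\prod_{k\in A}(1+\beta_k).
$$
Since $1-\beta_k=2/(1+\Delta_k)$ and $1+\beta_k=2\Delta_k/(1+\Delta_k)$, condition (5) is $M([K])\le1$. If it fails, (B) holds with $w^\circ=0$.

Suppose it holds. For $k\notin A$,
$$
M(A\cup\{k\})-M(A)=\beta_k\{y(A)-x(A)\},
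$$
and $y(A)-x(A)$ is nondecreasing in $A$. Along any maximal chain from $\emptyset$ to $[K]$, $M$ is therefore first nonincreasing and then nondecreasing. Every $A$ lies on such a chain, so $M(A)\le\max\{M(\emptyset),M([K])\}=1$. Thus $G_A(\mathbf 1)\le0$, and Lemma S2 gives (A).

*Type-I framework.* By Lemma S3, it suffices to consider the vertices $w^D$, equal to $-1$ on $D$ and $1$ elsewhere. Put
$$
y=\frac{\lambda(D)}2,\qquad y'=\frac{\lambda(D^c)}2,\qquad x_A=\frac{\delta(A\cap D)}2-y,\qquad x_A'=\frac{\delta(A\setminus D)}2-y'.
$$
By (10), $G_A(w^D)\ge G_A(\mathbf 1)$ if and only if
$$
\frac{\cosh(x_A'-x_A)}{\cosh(x_A'+x_A)}\ge\frac{\cosh(y'-y)}{\cosh(y'+y)}.
$$
The identity
$$
\frac{\cosh(u-v)}{\cosh(u+v)}=\frac{1-\tanh u\tanh v}{1+\tanh u\tanh v}
$$
shows that this is equivalent to
$$
\tanh x_A\tanh x_A'\le\tanh y\tanh y'. \tag{12}
$$
For $A=[K]$, (12) is the inequality in (6). This proves (B).

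Now suppose (6) holds, and let $A$ be arbitrary. There are three cases.

- If $x_Ax_A'\le0$, then (12) is immediate.
- If both are negative, then $|x_A|\le y$ and $|x_A'|\le y'$, which gives (12).
- If both are positive, then $x_A\le x_{[K]}$ and $x_A'\le x'_{[K]}$, so (12) follows from (6).

This proves (A).

*Proof of (i).* Take $h_k=(1+\beta_k)/2$ and $l_k=(1-\beta_k)/2$. By (2) and (9), $\bar\mu$ is a mixture of $\nu_l$ and $\nu_h$, and each $\mu_w$ is a mixture of laws $\nu_p$ with $l\le p\le h$. Claim (A) and Theorem 3 give $\mu_w\preceq\bar\mu$ for every allowed $w$. Replacing one pair at a time shows that $P_{\mathbf w}(H\ge t)\le\bar P(H\ge t)$ for every increasing $H$.

*Proof of (ii).* Let $\phi_{1k}=1$, let $\phi_{ik}=K$ for $i\ge2$, and let $t=\sum_{i,k}\phi_{ik}-2(K-1)$. Then $T\ge t$ exactly when pair 1 has a positive sign and all signs in the other pairs are positive. Changing $w_1$ from $\mathbf 1$ to the $w^\circ$ in (B) strictly increases the probability of this event. Also, $\bar p_T(t)\le\bar\mu(s_1=1)^{I-1}\le\pi^{I-1}$.

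*Proof of (iii).* Under $\bar P$, $H$ is binomial with success probability $\bar\theta=1-\bar\mu(N_{[K]})$. If every $w_i=w^\circ$, it is binomial with success probability $\theta^\circ>\bar\theta$. Choose $\theta$ strictly between them. By the law of large numbers, $\bar p_H(I\theta)\to0$ and $P_{\mathbf w}(H\ge I\theta)\to1$. The rejection probability therefore tends to one. $\square$

### B.5 Corollary 1

*(i)* The quantity $M([K])$ is affine in each $\beta_k$, so its maximum over $[0,1]^K$ is attained at a vertex. It equals $1$ at the origin and $2^j/(1+\Lambda)$ at a vertex with $j\ge1$ ones. By continuity, its supremum over finite $\Delta_k$ is $\max\{1,2^K/(1+\Lambda)\}$. This is at most $1$ exactly when $\Lambda\ge2^K-1$.

*(ii)* If $\delta_k\le2\lambda_k$ for every $k$, then $|\delta(D)-\lambda(D)|\le\lambda(D)$ for every $D$, which gives (6). If the parameters are equal across outcomes and $\delta_k>2\lambda_k$, then every nonempty proper $D$ violates (6). With equal parameters, $\delta_k\le2\lambda_k$ is the same as $\Lambda\ge\Delta^{K/2}$.

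*(iii)* If (5) fails, then some $\Delta_k>1$. The right side of (5) then has slope greater than one in $\Lambda$, so $\Lambda^\dagger$ exists and is unique.

Since $\mu_{-w}=\mu_w$, it suffices to consider $w=s\mathbf 1$ with $s\in[0,1]$. Raising $\Lambda$ to $\Lambda^\dagger$ moves weight in (9) from the lower product law to the upper one, which increases $\mu_w$ stochastically. The resulting law is dominated by the extreme law at $\Lambda^\dagger$, by the proof of Theorem 4(i). This gives validity.

At any smaller replacement, (5) fails. The configuration $\mathbf w=0$, whose law does not depend on $\Lambda$, then invalidates the test in Theorem 4(iii). $\square$
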